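# A note on the last iterate of the SDDP algorithm with strongly convex costs

Claude

*Autonomous unpublished manuscript*

**Abstract** For costs that are strictly convex in the control, Barty showed that the whole sequence of policies produced by Stochastic Dual Dynamic Programming (SDDP) converges, together with the distributions of the state. We study how slow this convergence can be. We consider convex problems with $T$ stages, $d$ state variables and a fixed compact control set, whose nonnegative costs are Lipschitz in the state and strongly convex in the control. Cuts are exact, the approximations start from zero, and scenarios are drawn from the true law. The expected number of iterations after which all policies are $\delta$-optimal is at most $(C/\delta)^{(d+2)2^{T-2}}$, where $C$ is polynomial in $T$ and in a bound on the normalized data. For $T\ge3$, $d\ge4$ and $\delta\le1/50$ we construct problems, with data bounded by an absolute constant, on which this number is almost surely at least $(50\delta)^{-(d-3)2^{T-2}}$. The last bad iteration can therefore be doubly exponentially late in the horizon, although the number of bad iterations is known to be polynomial. At the price of a factor two in the exponent, the bad policy appears with probability $0.99$ at an iteration prescribed in advance. For $d\ge6$ we also give one fixed problem on which such relapses recur infinitely often, almost surely.

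**Keywords** Dynamic programming, last iterate, lower bounds, convergence of distributions

**Mathematics Subject Classification** 90C15 · 90C39 · 90C60

## 1 Introduction

The SDDP algorithm of Pereira and Pinto [12] approximates the Bellman functions of a convex stochastic control problem by cuts computed along simulated trajectories. Its convergence for finitely supported noise is established in [13,7]. Barty [3] considers general noise and costs that are strictly convex in the control. Each iteration then defines a unique policy, and he shows that the whole sequence of policies converges, as does the sequence of state distributions. A statement of this kind is needed to justify the common practice of running SDDP for a fixed number of iterations and keeping the last policy. No rate is given in [3].

Later complexity results answer a different question. Lan [8], Zhang and Sun [15] and Forcier and Leclère [6] bound the *first* iteration at which a given accuracy is reached. The lower bound of [15] for convex problems, of order $(T/\varepsilon)^{d/2-1}$, concerns that iteration too. For random sampling, Leclère [9] recently proved that, under stage-uniform constants, the expected *number* of iterations whose policy is not $T\varepsilon$-optimal is $O(T\varepsilon^{-(d+1)})$. None of these results says when the *last* bad iteration occurs. Under strong convexity, Barros and Guigues [1], building on [2], obtain for a modified algorithm a dimension-free upper bound involving the exponent $2^{T-1}-1$. In view of [9], one might expect such exponents to disappear when the dimension is fixed.

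We show that they do not disappear for the convergence studied in [3]. Let $\tau(\delta)$ be the iteration from which every policy is $\delta$-optimal. On the class of Lipschitz, strongly convex problems of Section 2, with exact cuts and zero initial approximations, we prove for $T\ge3$, $d\ge4$ and $\delta\le 1/50$ that

$$
\Big(\frac1{50\,\delta}\Big)^{(d-3)2^{T-2}}\ \le\ \text{worst-case expectation of }\tau(\delta)\ \le\ \Big(\frac C\delta\Big)^{(d+2)2^{T-2}} .
$$

The two exponents have the same dependence on the horizon, and differ only by an additive constant in the dimension. The bad iteration can also be prescribed. For every $k\ge4$ there is a problem with four state variables on which, with probability $0.99$, all policies before the $k$th lose at most $k^{-4}$, while the $k$th loses at least $(T-3-\log_2\log_2k)/228$. Finally, for $d\ge6$ we construct a single problem on which, almost surely, the distribution of the state at time $t\ge2$ fails to converge at any Wasserstein rate $k^{-\gamma}$ with $\gamma>2^{1-t}/(d-5)$. On every problem of the class, the rate $\gamma=2^{1-t}/(d+2)$ does hold. To our knowledge these are the first lower bounds on the last iterate of SDDP that exceed the bounds for its best iterate.

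Several ingredients come from earlier work. Proposition 2 follows the potential argument of [9], which goes back to [5]. We apply it to Moreau envelopes, in the spirit of Dudley's approximation of convex bodies [4]. The loss of a square root at each stage underlies the upper bounds of [1,2], and the compounding of errors away from the optimal trajectory is familiar in imitation learning [14]. Cuts that are useful only on a small spherical cap appear in the hard example for Kelley's method [11] and in [15]. In bandit problems, counting guarantees and last-iterate guarantees have been separated in [10]. The main new ingredient is a counter built from the cuts themselves. It keeps a second cut hidden until a prescribed time, and that cut then sends the policy into a region it has never visited.

Section 2 describes the class of problems and Section 3 the algorithm. Section 4 contains the upper bounds, the constructions and the main theorems. Section 5 discusses their scope.

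## 2 General framework

We write $|\cdot|$ for the Euclidean norm, $z_+=\max(z,0)$, and $\mathbb S^n$ for the unit sphere of $\mathbb R^{n+1}$. For compactly supported probability measures, the Wasserstein distance $\mathcal W(\mu,\mu')$ is the supremum of $\int F\,d\mu-\int F\,d\mu'$ over all 1-Lipschitz functions $F$. On a compact set it metrizes convergence in distribution. A *cut* of a convex function at a point is an affine minorant that is exact at this point.

### 2.1 Optimization model

Let $\xi_0,\dots,\xi_{T-1}$ be independent random vectors with compact supports. We consider the problem

$$
\min\ \mathbb E\Big[\sum_{t=0}^{T-1}c_t(X_t,U_t,\xi_t)+\Phi_T(X_T)\Big],\qquad X_{t+1}=f_t(X_t,U_t,\xi_t),\quad X_0=x_0,
$$

where $X_t\in\mathbb R^d$ and $U_t\in\mathcal U$ is a measurable function of $(\xi_0,\dots,\xi_t)$. States with fewer than $d$ coordinates are padded with zeros. A state is *reachable* at time $t$ if it results from $x_0$, controls in $\mathcal U$ and noise values in the supports.

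**Assumption 1** *For some $L\ge1$ and all $t$:*

1. *The set $\mathcal U$ is nonempty, compact and convex. The dynamics are $f_t(x,u,\xi)=A_t(\xi)x+B_t(\xi)u+b_t(\xi)$, with continuous coefficients and $\|A_t\|,\|B_t\|\le1$.*
2. *The cost $c_t$ is continuous, nonnegative and convex in $(x,u)$, and $c_t-\frac12|u|^2$ is convex in $u$. The function $\Phi_T$ is convex and nonnegative. Both are $L$-Lipschitz in $x$ on $\mathbb R^d$.*
3. *Reachable states have norm at most $L$, and $c_t,\Phi_T\le L$ at reachable states.*

We denote this class of problems by $\mathcal P(d,T,L)$ and put $\Lambda:=(T+1)L$. The Bellman operators and Bellman functions are

$$
\Gamma_t(V)(x):=\mathbb E\Big[\min_{u\in\mathcal U}c_t(x,u,\xi_t)+V(f_t(x,u,\xi_t))\Big],\qquad V_t^*=\Gamma_t(V_{t+1}^*),\quad V_T^*=\Phi_T .
$$

The optimal states and controls are denoted $X_t^*$ and $U_t^*$, and $\mu_t^*$ is the law of $X_t^*$.

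## 3 The SDDP algorithm

We treat two variants together by means of a lag $\lambda\in\{0,1\}$. The value $\lambda=1$ gives the variant SDDP-RIMA of [3], and $\lambda=0$ gives the usual backward pass.

**Algorithm 1** *Set $V_t^0:=0$ for $t<T$, and $V_T^k:=\Phi_T$ for all $k$. The policy $\pi_t^k(x,\xi)$ is the unique minimizer over $u\in\mathcal U$ of*

$$
Q_t^k(x,u,\xi):=c_t(x,u,\xi)+V_{t+1}^k(f_t(x,u,\xi)).
$$

*Iteration $k\ge1$ consists of three steps.*

- *Drawing: draw a scenario from the law of $(\xi_0,\dots,\xi_{T-1})$, independently of the past.*
- *Simulation pass: run $\pi^{k-1}$ along this scenario, obtaining trial points $x_0^k,\dots,x_{T-1}^k$.*
- *Optimization pass: for $t=T-1,\dots,0$, let $V_t^k$ be the maximum of $V_t^{k-1}$ and of any cut of $\Gamma_t(V_{t+1}^{k-\lambda})$ at $x_t^k$.*

The symbol $\mathbb E$ averages over the noise with the approximations held fixed, and $\mathbf E$ averages over the drawings of the algorithm. Let $J(\pi^k)$ be the expected cost of $\pi^k$, and let $\mu_t^k$ be the law of $X_t$ under $\pi^k$. We define the loss, the gap of the lower bound and the settling time by

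$$
R^k:=J(\pi^k)-V_0^*(x_0),\qquad g^k:=V_0^*(x_0)-V_0^k(x_0),
$$

$$
\tau(\delta):=\inf\{k\mid R^j\le\delta\ \text{ for all }j\ge k\}.
$$

**Proposition 1** *Under Assumption 1, the functions $V_t^k$, $V_t^*$, $\Gamma_t(V_{t+1}^k)$ and $Q_t^k(\cdot,u,\xi)$ are convex and $\Lambda$-Lipschitz, and $V_t^*\le\Lambda$ at reachable states. Moreover, for $t<T$,*

$$
0\le V_t^k\le V_t^{k+1},\qquad V_t^k\le\Gamma_t(V_{t+1}^k)\le V_t^* .
$$

*In particular $g^k$ is nonincreasing and $0\le g^k\le\Lambda$.*

*Proof* The operator $\Gamma_t$ is monotone and preserves convexity and nonnegativity. It increases a Lipschitz constant, or an upper bound at reachable states, by at most $L$. This gives the first assertions by induction. The function $V_t^k$ is the maximum of zero and of minorants of functions $\Gamma_t(V_{t+1}^j)$ with $j\le k$. Hence $V_t^k\le\Gamma_t(V_{t+1}^k)$, and backward induction on $t$ gives the last inequality. ∎

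## 4 Convergence analysis

We begin with the upper bounds. Proposition 2 shows that bad iterations are few and that the gap $g^k$ decreases with an exponent independent of $T$. Proposition 3 shows what a small gap implies for the current policy. Propositions 4 and 5 then provide the examples from which Theorems 1 and 2 follow.

**Proposition 2** *Under Assumption 1, with $\theta:=1+d/2$ and $C_0:=10T\Lambda^2$,*

$$
\mathbf E\sum_{k\ge0}(R^k+g^k)^\theta\le C_0^\theta .
$$

*In particular the expected number of indices $k$ with $R^k>\delta$ is at most $(C_0/\delta)^{\theta}$.*

*Proof* Put $\varepsilon_t^k:=\Gamma_t(V_{t+1}^k)-V_t^k\ge0$. Along the trajectory $X$ of $\pi^k$ we have

$$
\mathbb E[c_t+V_{t+1}^k(X_{t+1})]=\mathbb E[V_t^k(X_t)+\varepsilon_t^k(X_t)].
$$

Summing over $t$ gives

$$
R^k+g^k=\sum_{t<T}\mathbb E[\varepsilon_t^k(X_t)]. \tag{1}
$$

Fix $t$ and let $H^k(z):=\min_x\{V_t^k(x)+\frac12|x-z|^2\}$, which is nondecreasing in $k$. On the ball $B$ of radius $3\Lambda$ about the origin, $0\le H^k\le V_t^*\le5\Lambda^2$.

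Let $\bar x:=x_t^{k+1}$ and $\varepsilon:=\varepsilon_t^k(\bar x)\le\Lambda$, and let $\rho$ be the slope of the cut added at $\bar x$. In both variants, the value of this cut at $\bar x$ is at least $V_t^k(\bar x)+\varepsilon$. Therefore

$$
H^{k+1}(z)\ge V_t^k(\bar x)+\varepsilon+\langle\rho,z-\bar x\rangle-\tfrac12|\rho|^2,\qquad H^k(z)\le V_t^k(\bar x)+\tfrac12|z-\bar x|^2 .
$$

It follows that $H^{k+1}(z)-H^k(z)\ge\varepsilon-\frac12|z-\bar x-\rho|^2$. This is at least $\varepsilon/2$ on the ball of radius $\sqrt\varepsilon$ about $\bar x+\rho$, which is contained in $B$. The mean of $H^k$ over $B$ thus increases by at least $\frac12\varepsilon^\theta(3\Lambda)^{-d}$, so that

$$
\sum_{k\ge0}\varepsilon_t^k(x_t^{k+1})^\theta\le10\Lambda^2(3\Lambda)^d\le(10\Lambda^2)^\theta .
$$

Given the first $k$ iterations, $x_t^{k+1}$ has law $\mu_t^k$. By (1) and Jensen's inequality,

$$
\mathbf E(R^k+g^k)^\theta\le T^{\theta-1}\sum_{t<T}\mathbf E\big[\varepsilon_t^k(x_t^{k+1})^\theta\big].
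$$

We conclude by summing over $k$. ∎

**Proposition 3** *Under Assumption 1, with $C_1:=54T\Lambda^2$, for all $k$ and all $t\le T$,*

$$
\mathcal W(\mu_t^k,\mu_t^*)\le18\Lambda\,(g^k)^{2^{-t}},\qquad R^k\le C_1\,(g^k)^{2^{1-T}} .
$$

*Proof* We drop the index $k$. Put $D_t:=V_t^*-V_t\ge0$ and $e_t:=\mathbb E[D_t(X_t^*)]$, so that $e_0=g$. Strong convexity of $Q_t$ in $u$ and Proposition 1 give

$$
\mathbb E[V_t^*(X_t^*)]-e_{t+1}=\mathbb E[Q_t(X_t^*,U_t^*,\xi_t)]\ge\mathbb E[V_t(X_t^*)]+\tfrac12\mathbb E|U_t^*-\pi_t(X_t^*,\xi_t)|^2 .
$$

Consequently

$$
e_t\le g,\qquad\mathbb E|U_t^*-\pi_t(X_t^*,\xi_t)|\le\sqrt{2g}. \tag{2}
$$

If $u=\pi_t(x,\xi)$ and $u'=\pi_t(x',\xi)$, two more applications of strong convexity give

$$
|u-u'|^2\le Q_t(x,u',\xi)-Q_t(x,u,\xi)+Q_t(x',u,\xi)-Q_t(x',u',\xi)\le2\Lambda|x-x'|. \tag{3}
$$

Let $X$ be the trajectory of $\pi$ driven by the same noise as $X^*$, and put $\Delta_t:=\mathbb E|X_t-X_t^*|\le2\Lambda$. By (2) and (3),

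$$
\Delta_{t+1}\le\Delta_t+\sqrt{2\Lambda\Delta_t}+\sqrt{2g}\le2\sqrt{2\Lambda\Delta_t}+\sqrt{2g}.
$$

Put $q:=g/(18\Lambda)\le\min(1,g)$. Since $\Delta_0=0$, induction yields $\Delta_t\le18\Lambda q^{2^{-t}}$. This proves the first inequality.

Next, $\mathbb E[c_t+V_{t+1}(X_{t+1})]=\mathbb E[\Gamma_t(V_{t+1})(X_t)]\le\mathbb E[V_t^*(X_t)]$, and $D_T=0$. Hence

$$
R=\sum_{t<T}\mathbb E\big[c_t+V_{t+1}^*(X_{t+1})-V_t^*(X_t)\big]\le\sum_{t=1}^{T-1}\mathbb E[D_t(X_t)]\le\sum_{t=1}^{T-1}(g+2\Lambda\Delta_t)\le C_1q^{2^{1-T}}. \qquad ∎
$$

**Corollary 1** *Under Assumption 1, with $C:=C_0C_1=540T^2\Lambda^4$, for all $k\ge1$, $t\le T$ and $\delta>0$,*

$$
\mathbf E\sup_{j\ge k}R^j\le Ck^{-2^{2-T}/(d+2)},\qquad \mathbf E\sup_{j\ge k}\mathcal W(\mu_t^j,\mu_t^*)\le Ck^{-2^{1-t}/(d+2)},
$$

$$
\mathbf E\,\tau(\delta)\le(C/\delta)^{(d+2)2^{T-2}} .
$$

*Almost surely, $R^k=o(k^{-2^{2-T}/(d+2)})$ and $\mathcal W(\mu_t^k,\mu_t^*)=o(k^{-2^{1-t}/(d+2)})$.*

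*Proof* As $g^k$ is nonincreasing, Proposition 2 gives $\mathbf Eg^k\le C_0k^{-1/\theta}$, and $g^k=o(k^{-1/\theta})$ almost surely. The rates follow from Proposition 3 and Jensen's inequality.

If $R^k>\delta$, then $g^j>\eta:=(\delta/C_1)^{2^{T-1}}$ for every $j\le k$. Hence $\tau(\delta)\le\eta^{-\theta}\sum_j(g^j)^\theta$, and $\mathbf E\tau(\delta)\le(C_0/\eta)^\theta\le(C/\delta)^{\theta2^{T-1}}$. ∎

**Remark 1** By (2), the policies converge at a rate whose exponent does not depend on $T$ when they are evaluated at the *optimal* states. The factor $2^{-t}$ appears only when they are run in closed loop. The rest of this section shows that this factor is unavoidable.

### 4.1 A late relapse

**Definition 1** *Let $M\ge8$ and $\zeta>0$. A probability law on $\mathbb S^n$ is $(M,\zeta)$-clustered if there are points $y_1,\dots,y_M\in\mathbb S^n$, at mutual distances at least $\zeta$, such that each cap*

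$$
S_i:=\big\{y\in\mathbb S^n\ \big|\ |y-y_i|\le\zeta/(3\sqrt M)\big\}
$$

*has mass $1/M$.*

Fix $T\ge3$ and such a law. Fix also an integer $m$ with $1\le m\le M/4-1$, and a scale $r\in(0,1]$ such that

$$
a:=\zeta\sqrt r/3\le r/32 . \tag{4}
$$

The value $r=1$ suffices for Theorem 1, and smaller values are used in Section 4.2. Put

$$
\beta:=\frac{(2m-1)a^2}{M}\le\frac{a^2}2,\qquad\alpha_0:=\frac a2,\qquad\alpha_t:=\sqrt{r\alpha_{t-1}} .
$$

Then $8\alpha_0\le\alpha_1\le\alpha_2\le\dots\le r$ and $\alpha_t\ge r\alpha_0^{2^{-t}}$. For $w\in\mathbb R$ and $y\in\mathbb R^{n+1}$, define

$$
\ell_0(w):=a^2-aw,\qquad\ell_i(w,y):=a^2+\beta+aw+r(\langle y_i,y\rangle-1)\quad(1\le i\le M),
$$

$$
h:=\max\{0,\ell_0,\ell_1,\dots,\ell_M\}.
$$

The *basic problem* has control set $\mathcal U=[-1,1]$, initial state $0$ and $\Phi_T=0$. Its only random input is $\xi_1$, which has the clustered law.

| stage | state | cost | next state |
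|---|---|---|---|
| $0$ | $0$ | $\frac12u^2$ | $u$ |
| $1$ | $w$ | $\frac12u^2+(rw-\alpha_1u)_+$ | $(u,w,\xi_1)$ |
| $2$ | $(s,w,y)$ | $\frac12u^2+(rs-\alpha_2u)_++h(w,y)$ | $u$ |
| $3\le t<T$ | $s$ | $\frac12u^2+(rs-\alpha_tu)_+$ | $u$ |

This problem belongs to $\mathcal P(n+3,T,3)$.

The mechanism is as follows. Each newly drawn cap lowers the first control $w$ by exactly $a/M$, so $w$ counts the caps. When the count reaches $m$, the piece $\ell_0$ becomes active for the first time, and its cut moves $w$ to a positive value. Each later stage then takes a square root of this value.

**Proposition 4** *Run Algorithm 1 on the basic problem, along any sequence of drawings in $S_1\cup\dots\cup S_M$. Suppose that the $m$th distinct cap is drawn at iteration $\kappa$, and put $k^*:=\kappa+1+2\lambda$. Then:*

1. *$R^k\le2a^2$ for all $k<k^*$.*
2. *For $1\le t<T$, the control under $\pi^{k^*}$ is $U_t=\alpha_t$, whereas $\mathbb E|U_t^*|\le\alpha_t/2$.*
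3. *$R^{k^*}\ge\frac12\sum_{t=2}^{T-1}\alpha_t^2$, and $\mathcal W(\mu_t^{k^*},\mu_t^*)\ge\alpha_{t-1}/2$ for $2\le t\le T$.*

*Proof* *Step 1: the square roots.* For $t\ge1$, the function $u\mapsto\frac12u^2+(rs-\alpha_tu)_+$ is minimized at

$$
u=\min\{\alpha_t,\ rs_+/\alpha_t\}. \tag{5}
$$

Its minimum $\psi_t(s)$ equals $(rs_+)^2/(2\alpha_t^2)$ when $rs\le\alpha_t^2$. Thus $\psi_t$ is differentiable, with value and derivative zero, at every $s\le0$.

We claim that, as long as all simulated first controls have been nonpositive,

$$
V_t^k=0\ \text{ for }t\ge3,\qquad V_2^k\ \text{ does not depend on }s. \tag{6}
$$

Indeed, under (6) the policy at each stage $t\ge1$ is given by (5), with $s=w$ at stage 1. A trajectory with $w\le0$ therefore uses the control zero at all these stages. The functions to be cut are $\psi_t(s)$ at stages $t\ge3$ and $\psi_2(s)+h(w,y)$ at stage 2, always at $s=0$. The new cuts thus preserve (6). Under (6) we also have

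$$
\Gamma_1(V_2^k)(w)=\psi_1(w)+\mathbb E[V_2^k(w,\xi_1)]. \tag{7}
$$

*Step 2: the cuts at stage 2.* For unit vectors, $1-\langle y_i,y\rangle=\frac12|y-y_i|^2$. Let $y\in S_i$ and $i'\notin\{0,i\}$. Since $|y-y_{i'}|\ge0.88\,\zeta$, Definition 1 and (4) give

$$
0\le r(1-\langle y_i,y\rangle)\le\frac{a^2}{2M},\qquad r(1-\langle y_{i'},y\rangle)\ge3a^2 .
$$

Hence

$$
\ell_i(w,y)>0>\ell_{i'}(w,y)\qquad\text{for }w\in K:=[-a/2,a]. \tag{8}
$$

Let now $w=-aj/M$ with $j\in\{0,\dots,m+1\}$, so that $w\in[-a/4,0]$ and $\ell_0(w)>0$. We have

$$
\ell_i(w,y)-\ell_0(w)=\frac{(2m-1-2j)a^2}{M}-r(1-\langle y_i,y\rangle)\quad
\begin{cases}\ \ge a^2/(2M)&\text{if }j<m,\\ \ \le-a^2/M&\text{if }j\ge m.\end{cases} \tag{9}
$$

The cut at the trial point $(0,w,y)$ is therefore unique. It is $\ell_i$ if $j<m$, and $\ell_0$ if $j\ge m$.

*Step 3: the counter.* For $I\subset\{1,\dots,M\}$ with $|I|\le m+1$, put

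$$
\varphi_I(w):=\sum_{i\in I}\mathbb E\big[\ell_i(w,\xi_1)\mathbf 1_{S_i}(\xi_1)\big].
$$

This function is affine with slope $a|I|/M$. By (8), on $K$ it is nonnegative, it increases with $I$, and it equals the expectation of $\max\{0,\ell_i:i\in I\}$. So if $V_2^k=\max\{0,\ell_i:i\in I\}$, then by (7) the only cut of $\Gamma_1(V_2^k)$ at a point of $[-a/4,0]$ is $\varphi_I$.

Let $I^k$ be the set of caps drawn in the first $k$ iterations, with $I^{-1}=I^0=\emptyset$. Let $w^k$ be the first control of $\pi^k$. We claim that for $0\le k\le\kappa+\lambda$,

$$
V_2^k=\max\{0,\ell_i:i\in I^k\},\qquad V_1^k=\varphi_{I^{k-\lambda}}\ \text{ on }K,\qquad w^k=-a|I^{k-\lambda}|/M. \tag{10}
$$

This is clear for $k=0$. Suppose it holds for $k-1$, where $k\le\kappa+\lambda$. Then $|I^{k-1-\lambda}|<m$, so Step 2 gives the first identity. The cut at stage 1 is $\varphi_{I^{k-\lambda}}$, which dominates the earlier cuts on $K$. This is the second identity. The convex function $\frac12w^2+V_1^k(w)$ then has zero derivative at $-a|I^{k-\lambda}|/M$, an interior point of $K$. This is the third.

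*Step 4: the relapse.* Iteration $\kappa+\lambda+1$ uses the first control $-am/M$, and so it adds $\ell_0$ at stage 2. By (7), (8) and (9), the image of the new approximation under $\Gamma_1$ equals $\psi_1+\ell_0$ near each of the points $-am/M$ and $-a(m+1)/M$.

If $\lambda=0$, the same iteration adds $\ell_0$ at stage 1. If $\lambda=1$, it adds $\varphi_{I^{\kappa+1}}$ there, where $|I^{\kappa+1}|\in\{m,m+1\}$. The next first control is then one of the two points above, and iteration $\kappa+3$ adds $\ell_0$ at stages 2 and 1.

In both cases $w^k\in[-a/4,0]$ for all $k<k^*$, property (6) holds for $k=k^*$, and

$$
V_1^{k^*}=\max\{\varphi_I,\ell_0\}\ \text{ on }K,\qquad\text{with }|I|\le M/4.
$$

For $0\le w\le a/2$ we have $\varphi_I(w)\le\frac14(a^2+\beta+aw)\le a^2/2\le\ell_0(w)$. On this interval the objective at stage 0 is thus $\frac12w^2+a^2-aw$, which is strictly decreasing. By convexity, $w^{k^*}\ge a/2=\alpha_0$. Formula (5) and the relation $r\alpha_{t-1}=\alpha_t^2$ now give $U_t=\alpha_t$ for $t=1,\dots,T-1$.

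*Step 5: the costs.* For $k<k^*$ only the first control can be nonzero, and $J(\pi^k)\le a^2/32+3a^2/2\le2a^2$. This proves item 1.

Using zero controls shows that $V_0^*(x_0)\le3a^2/2=6\alpha_0^2$. As every cost is at least $\frac12u^2$, we obtain $\mathbb E|U_t^*|\le\sqrt{12}\,\alpha_0\le\alpha_t/2$ for $t\ge1$. This completes item 2.

Finally, $J(\pi^{k^*})\ge\frac12\sum_{t=1}^{T-1}\alpha_t^2$ and $\frac12\alpha_1^2\ge V_0^*(x_0)$, which gives the bound on $R^{k^*}$. The control $U_{t-1}$ is a coordinate of $X_t$. Taking the absolute value of that coordinate as a test function gives the bound on $\mathcal W$. ∎

### 4.2 Infinitely many relapses

We now combine basic problems of all scales into a single problem. They have to share the law of $\xi_1$, so we first construct a law that is clustered at infinitely many scales.

Let $n\ge1$ and $N_j:=(n+2)^{j^2+1}$ for $j\ge1$. Consider a random number in $[0,1]$ whose binary digits of rank $l$ vanish when $N_j<l\le(n+2)N_j$ for some $j$, and are independent fair bits otherwise. Let $z$ be the vector of $n$ independent copies of this number, divided by $2\sqrt n$. Put

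$$
\xi_1:=\big(z,\sqrt{1-|z|^2}\big)\in\mathbb S^n .
$$

Since $|z|\le1/2$, the map $z\mapsto\xi_1$ multiplies distances by a factor between 1 and 2.

Truncating each copy after $N_j$ digits produces $M_j=2^{nF_j}$ equiprobable points of $\mathbb S^n$, where $F_j$ is the number of free digits of rank at most $N_j$. Note that $F_j\ge9$ and $F_j/N_j\to1$. These points are at mutual distances at least $\zeta_j:=2^{-N_j}/(2\sqrt n)$. The truncation moves $\xi_1$ by at most $2^{-(n+2)N_j}\le\zeta_j/(3\sqrt{M_j})$. The law of $\xi_1$ is therefore $(M_j,\zeta_j)$-clustered for every $j$.

Let $P_j$ be the basic problem with this law and with parameters

$$
M_j,\qquad\zeta_j,\qquad m_j:=M_j/4-1,\qquad r_j:=4^{-j}/200 .
$$

Condition (4) holds because $N_j\ge j+7$. All the $P_j$ have the same dynamics. We write their costs as $\frac12u^2+p_{j,t}(x,u)$ and their constants $\alpha_t$ as $\alpha_{j,t}$.

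Put $\sigma_j:=(\cos2^{-j},\sin2^{-j})$. In the *combined problem*, $\xi_0$ equals $\sigma_j$ with probability $2^{-j}$, and we call $j$ the *label* of the scenario. From time 1 on, the value of $\xi_0$ is kept in two additional state coordinates $\sigma$. The other coordinates $x$ follow the common dynamics. The cost at stage 0 is $\frac12u^2$, the final cost is zero, and for $t\ge1$

$$
c_t:=\sup_{j\ge1}c_{j,t},\qquad c_{j,t}(\sigma,x,u):=\tfrac12u^2+\big(p_{j,t}(x,u)+\langle\sigma_j,\sigma\rangle-1\big)_+ .
$$

This problem belongs to $\mathcal P(n+5,T,3)$.

**Proposition 5** *Conditionally on $\xi_0=\sigma_j$, the combined problem is $P_j$. For $t\ge1$, the functions $V_t^k(\sigma_j,\cdot)$ coincide, on a neighbourhood of the reachable states, with the approximations of a run of Algorithm 1 on $P_j$. This run advances by one iteration each time the label $j$ is drawn.*

*Proof* Let $\mathcal X_t$ be the set of states $x$ at time $t$ whose components $s,w,y$, when present, have norm at most 2. Its interior contains the reachable states, and the dynamics map $\mathcal X_t$ into $\mathcal X_{t+1}$. On $\mathcal X_t\times\mathcal U$ we have $0\le p_{j,t}\le5r_j$. Hence $c_{j,t}=\frac12u^2$ when $x\in\mathcal X_t$ and $\sigma$ belongs to

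$$
Z_j:=\{\sigma\mid\langle\sigma_j,\sigma\rangle\le1-5r_j\}.
$$

For $i\ne j$ we have $1-\langle\sigma_i,\sigma_j\rangle\ge4^{-\min(i,j)}/16$. The ball $O_j$ of radius $4^{-j}/32$ about $\sigma_j$ is therefore contained in $Z_i$ for every $i\ne j$. Thus $c_t=c_{j,t}$ for states in $O_j\times\mathcal X_t$, which proves the first assertion.

We next show, by induction on the order in which cuts are created, that a cut created at a stage $t\ge1$ under label $j$ is nonpositive on $Z_j\times\mathcal X_t$.

Let $V$ be the approximation at stage $t+1$ from which this cut is computed. Let $V^{(j)}$ be the maximum of zero and of those cuts of $V$ that were created under label $j$. By the induction hypothesis, $V=V^{(j)}$ on $O_j\times\mathcal X_{t+1}$. Let $\Gamma_{j,t}$ be the Bellman operator with cost $c_{j,t}$. Then

$$
\Gamma_t(V)=\Gamma_{j,t}(V^{(j)})\quad\text{on }O_j\times\mathcal X_t,
$$

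and this set is a neighbourhood of the trial point. Subgradients of a convex function are determined locally, so the new cut is also a cut of $\Gamma_{j,t}(V^{(j)})$. The latter function vanishes on $Z_j\times\mathcal X_t$, as the choice $u=0$ and the induction hypothesis show. This completes the induction.

It follows that cuts created under other labels play no role on $\{\sigma_j\}\times\mathcal X_t$. Moreover, the restriction to $\sigma=\sigma_j$ of a cut of $\Gamma_{j,t}(V^{(j)})$ is a cut for $P_j$, computed from $V^{(j)}(\sigma_j,\cdot)$. The functions $V^{(j)}(\sigma_j,\cdot)$ thus form a run of Algorithm 1 on $P_j$. ∎

### 4.3 Lower bounds

We can now state the main results. Both hold for either value of $\lambda$ and for every choice of subgradients.

**Theorem 1** *Let $T\ge3$ and $d\ge4$.*

1. *For every $k\ge1$ there is a problem in $\mathcal P(d,T,3)$ on which, almost surely, some index $j>k$ satisfies*
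$$
R^j\ge\tfrac1{46}\,k^{-2^{2-T}/(d-3)},\qquad\mathcal W(\mu_t^j,\mu_t^*)\ge\tfrac1{46}\,k^{-2^{1-t}/(d-3)}\quad(2\le t\le T).
$$

2. *For every $\delta\in(0,1/50]$ there is a problem in $\mathcal P(d,T,3)$ on which, almost surely,*
$$
\tau(\delta)\ge(50\delta)^{-(d-3)2^{T-2}} .
$$

3. *For every $k\ge4$ there is a problem in $\mathcal P(d,T,3)$ on which, with probability at least $0.99$, we have $R^j\le k^{-4/(d-3)}$ for all $j<k$, while*
$$
R^k\ge\max\Big\{\frac{k^{-2^{3-T}/(d-3)}}{114},\ \frac{T-3-\log_2\log_2k}{228}\Big\}
$$
*and $\mathcal W(\mu_t^k,\mu_t^*)\ge\frac1{114}k^{-2^{2-t}/(d-3)}$ for $2\le t\le T$.*

*These problems have a scalar control and a single random stage, whose noise can be taken either finitely supported or atomless.*

*Proof* Let $n:=d-3$ and $r:=1$. Given $M\ge8$, put $\zeta:=3M^{-1/n}/32$. Then (4) holds and $\alpha_0=M^{-1/n}/64$.

By comparison of volumes, a maximal $\zeta$-separated subset of the unit ball of $\mathbb R^n$ has at least $\zeta^{-n}\ge M$ points. Lifting $M$ of them to the upper hemisphere gives $y_1,\dots,y_M$. The uniform law on these points is $(M,\zeta)$-clustered, and so is the uniform law on the union of the caps. In either case $\kappa$ is almost surely finite, and $\kappa\ge m$. Since $\alpha_t^2=\alpha_{t-1}$, Proposition 4 gives

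$$
R^{k^*}\ge\tfrac12\sum_{t=1}^{T-2}\alpha_t,\qquad\mathcal W(\mu_t^{k^*},\mu_t^*)\ge\tfrac12\alpha_{t-1},\qquad\text{where }\alpha_t=\alpha_0^{2^{-t}} . \tag{11}
$$

For item 1, take $m=k$ and $M=4(k+1)$. Then $k^*>k$ and $\alpha_0\ge k^{-1/n}/512$. Hence $\alpha_t\ge k^{-2^{-t}/n}/23$ for $t\ge1$, and (11) gives the result.

For item 2, apply item 1 with $k=\lfloor(50\delta)^{-n2^{T-2}}\rfloor$. It provides $j>k$ with $R^j\ge50\delta/46>\delta$.

For item 3, take $m=k-1-2\lambda$ and $M=50k^2$. The first $m$ drawings fall in distinct caps with probability at least $1-m^2/(2M)\ge0.99$. On this event $k^*=k$, and the earlier losses are at most $2a^2\le k^{-4/n}$. We have $\alpha_0\ge k^{-2/n}/3200$, so $\alpha_t\ge k^{-2^{1-t}/n}/57$ for $t\ge1$. In particular $\alpha_t\ge1/114$ as soon as $t\ge1+\log_2\log_2k$. At least $T-3-\log_2\log_2k$ terms of the sum in (11) satisfy this condition. All the claims now follow from (11). ∎

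**Theorem 2** *Let $T\ge3$ and $d\ge6$. There is a single problem in $\mathcal P(d,T,3)$ on which, almost surely,*

$$
\limsup_{k\to\infty}k^\gamma R^k=+\infty\qquad\text{for every }\gamma>\frac{2^{2-T}}{d-5},
$$

*and, for $2\le t\le T$,*

$$
\limsup_{k\to\infty}k^\gamma\,\mathcal W(\mu_t^k,\mu_t^*)=+\infty\qquad\text{for every }\gamma>\frac{2^{1-t}}{d-5}.
$$

*Proof* Take the combined problem with $n:=d-5$. Almost surely, for every $j$, all the caps of $P_j$ are eventually drawn under the label $j$. By Propositions 4 and 5, there is then a finite iteration $k_j\ge m_j$ at which the run on $P_j$ relapses.

The loss of a policy is the average, over the label, of its nonnegative losses in the problems $P_i$. Hence

$$
R^{k_j}\ge2^{-j-1}\alpha_{j,T-1}^2 .
$$

Let $s$ be the coordinate of the state at time $t$ that records $U_{t-1}$. The function $\min\{|s|,(r_j-|\sigma-\sigma_j|)_+\}$ is 1-Lipschitz and vanishes under all labels other than $j$. Since $\alpha_{j,t-1}\le r_j$, item 2 of Proposition 4 gives

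$$
\mathcal W(\mu_t^{k_j},\mu_t^*)\ge2^{-j-1}\alpha_{j,t-1}.
$$

As $j\to\infty$ we have $j=o(N_j)$ and $\log_2\alpha_{j,0}=-(1+o(1))N_j$. Therefore

$$
\log_2\alpha_{j,t}\ge-(2^{-t}+o(1))N_j,\qquad\log_2k_j\ge\log_2m_j=(n+o(1))N_j .
$$

For the stated values of $\gamma$, both quantities in the theorem tend to infinity along the sequence $k_j$. ∎

**Remark 2** The examples of Theorems 1 and 2 fall within the framework of [3]. Their states can be restricted to the cube $[-2,2]^d$, which is compact, locally simplicial and preserved by the dynamics. The trial points are interior to it, so the cuts are unchanged. The zero function is a cut of $\Gamma_t(0)$ at some point of the cube, so $V_t^0=0$ is an initialization allowed in [3]. Finally, Propositions 4 and 5 are pathwise. Items 1 and 2 of Theorem 1, and Theorem 2, therefore persist when scenarios are drawn from any fixed law with the same null sets as the noise, as in Assumption 2 of [3].

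**Remark 3** A doubly exponential delay already occurs with one state variable, at a geometrically distributed time. Let $T\ge3$, $k\ge1$, $r=1$, $\alpha_0=p:=1/(100k)$ and $\alpha_t=\sqrt{\alpha_{t-1}}$. Let $\xi_1$ be a Bernoulli variable of mean $p$. In the basic problem, replace the state at time 2 by the scalar $s=(1-\xi_1)u+\xi_1(w-2)$, and replace $h$ by $(-1-s)_+$. The resulting problem belongs to $\mathcal P(1,T,3)$.

All controls and cuts vanish until the value 1 is first drawn. With probability at least $0.99$, this happens after iteration $k$. That drawing creates the cut $-1-s$ at stage 2, which is nonpositive on $[-1,1]$. The same or the next iteration creates the cut $p(1-w)$ at stage 1, and the first control becomes $\alpha_0$. By (5), the later controls are $\alpha_t$ on the event $\{\xi_1=0\}$. The optimal cost is at most $p$, so this policy loses at least $0.495\,p^{2^{2-T}}-p\ge k^{-2^{2-T}}/30$.

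## 5 Conclusion

For Lipschitz costs that are strongly convex in the control, the convergence of policies and state distributions described in [3] has a polynomial rate, but its worst-case exponent is halved by each additional stage. For the distribution of the state at time $t\ge2$, with $T\ge3$ and $d\ge6$, the best exponent valid almost surely on every problem of $\mathcal P(d,T,3)$ lies between $2^{1-t}/(d+2)$ and $2^{1-t}/(d-5)$. The polynomial bound of [9] on the number of bad iterations therefore cannot be turned into a bound of the same kind for the policy returned after a fixed number of iterations. In Theorem 1 all the policies before the relapse are nearly optimal, so the obstruction concerns keeping the last policy without testing it. It does not apply to a policy that is selected by simulation or drawn at random among the iterates.

Three questions remain open. The first is the exact additive constant in the dimension. The second is whether the factor two in item 3 of Theorem 1, which comes from requiring distinct drawings, is necessary. The third is the rate under state-dependent control constraints: our lower bounds apply to that larger class, but our upper bounds use a fixed control set.

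## References

1. P. Barros and V. Guigues. Bidirectional SDDP with dimension-free complexity for solving strongly convex stochastic dynamic programming equations. arXiv:2606.10161, 2026.
2. P. Barros, V. Guigues, J. Liang and R. Monteiro. Dimension-free complexity guarantees for dual dynamic programming. arXiv:2606.10203, 2026.
3. K. Barty. A note on the convergence of the SDDP algorithm. Optimization Online, July 2012.
4. R.M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10:227–236, 1974.
5. Y. Efroni, N. Merlis, M. Ghavamzadeh and S. Mannor. Tight regret bounds for model-based reinforcement learning with greedy policies. *NeurIPS*, 2019.
6. M. Forcier and V. Leclère. Trajectory following dynamic programming algorithms without finite support assumptions. *J. Convex Anal.*, 30(3):951–999, 2023.
7. P. Girardeau, V. Leclère and A.B. Philpott. On the convergence of decomposition methods for multistage stochastic convex programs. *Math. Oper. Res.*, 40(1):130–145, 2015.
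8. G. Lan. Complexity of stochastic dual dynamic programming. *Math. Program.*, 191:717–754, 2022.
9. V. Leclère. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713, 2026.
10. J. Liu, Y. Li, R. Wang and L.F. Yang. Uniform last-iterate guarantee for bandits and reinforcement learning. *NeurIPS*, 2024.
11. Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
12. M.V.F. Pereira and L.M.V.G. Pinto. Multi-stage stochastic optimization applied to energy planning. *Math. Program.*, 52:359–375, 1991.
13. A.B. Philpott and Z. Guan. On the convergence of stochastic dual dynamic programming and related methods. *Oper. Res. Lett.*, 36:450–455, 2008.
14. S. Ross and J.A. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.
15. S. Zhang and X.A. Sun. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Math. Program.*, 196:935–985, 2022.
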